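# Gaussian Chance-Constrained Knapsack with Total Payoff $N$ Reduces to $N^{O(\log\log N)}$ Knapsack Problems, and Covering Methods Need $N^{\Omega(\sqrt{\log\log N})}$

Claude

*Autonomous unpublished manuscript*

**Abstract—** A robot whose tasks consume independent Gaussian amounts of a resource can choose its tasks by solving a sequence of deterministic knapsack problems. We bound the length of this sequence. For integer payoffs with total $N$, we show that $N^{O(\log\log N)}$ problems suffice, whatever the means and variances. This yields a $(1+\varepsilon)$-approximation that satisfies the chance constraint exactly and uses $\mathrm{poly}(\text{input})\cdot(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ operations and feasibility tests. Conversely, methods that certify optimality by covering the feasible region with knapsack constraints need $N^{\Omega(\sqrt{\log\log N})}$ problems in the worst case. Both bounds are unconditional. We also show that an exactly feasible fully polynomial approximation scheme would minimize integer polynomials of degree $m^{1/25}$, with $m$-bit coefficients, over $\{0,1\}^m$ in time $2^{o(m)}$.

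## I. Introduction

In the chance-constrained generalized assignment problem, tasks are distributed among robots so that each robot stays within its resource budget with high probability. Yang and Chakraborty [1] reduce it to one chance-constrained knapsack problem (CC-KNAP) per robot. An $\alpha$-approximation for CC-KNAP then gives a $(1+\alpha)$-approximation for the team.

They solve CC-KNAP by calling a deterministic knapsack solver until the constraints of the calls cover the feasible region in the variance-mean plane. In their simulations a robot makes at most 30 calls. They leave the theoretical complexity open.

Ordinary knapsack is solvable in time polynomial in the total payoff $N$, and therefore has a fully polynomial-time approximation scheme (FPTAS). We ask how much of this survives when the capacity constraint becomes a chance constraint.

*Contributions:* We give three results for independent Gaussian consumption.

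1. CC-KNAP can be solved exactly with $N^{O(\log\log N)}$ deterministic knapsack problems. This gives an exactly feasible approximation scheme whose dependence on $\varepsilon$ is $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$.
2. Every covering method, including that of [1] with an exact subroutine, needs $N^{\Omega(\sqrt{\log\log N})}$ calls on some instances.
3. An FPTAS would give $2^{o(m)}$-time algorithms for low-degree polynomial optimization in $m$ Boolean variables, and for satisfiability of polynomial-size constant-depth circuits with $m$ inputs and modular gates.

The exponents in the first two results differ by a square. We do not close that gap.

## II. Related Work

The covering method originates in [2]. Goyal and Ravi [3] give an exactly feasible approximation scheme in which the exponent of the number of tasks grows with $1/\varepsilon$. Shabtai, Raz and Shavitt [4] obtain a fully polynomial scheme by relaxing the constraint. De [5] treats other distributions and relaxes the overflow probability. Kim and Lee [6] give a factor-two approximation.

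Our bounds concern the number of pieces of a parametric optimum. Gusfield's halving argument [7] gives $N^{O(\log n)}$ pieces for $n$ tasks. For shortest paths the corresponding bound is tight [8], and Nikolova et al. [9] apply it to Gaussian edge lengths. Our upper bound shows that knapsack behaves much better than paths. It uses sunflowers [10] and a sampling argument of the kind introduced by Dudley [11].

Our lower bound uses Toom's multiplication by interpolation [12]. It also uses interpolation of parity near its mean, the device by which Alman and Williams [13] showed that Hadamard matrices are not rigid. Related questions for Kronecker products and transposition are studied in [14], [15].

The closest construction is Frijio's disproof of the $\tau$-conjecture for Newton polygons [16]. It also squares an integer by exchanging polynomial evaluations. That construction relies on cancellation between monomials, whereas here every point must come from an actual set of tasks.

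A preprint [17], which we know only through its citation in [16], announces a subexponential algorithm for 3-SAT. We therefore do not rest our hardness result on the exponential time hypothesis. We reduce from a problem of which 3-SAT is a cubic special case.

## III. Problem Formulation

### A. Chance-constrained knapsack

Task $j\in\{1,\dots,n\}$ has payoff $a_j>0$. Its consumption is Gaussian with mean $\mu_j\ge0$ and variance $v_j\ge0$, independently of the other tasks. We write $a(S),\mu(S),v(S)$ for sums over a set $S$.

Fix a confidence level above $1/2$, and let $C>0$ be its standard normal quantile. CC-KNAP maximizes $a(S)$ subject to
$$L(S):=\mu(S)+C\sqrt{v(S)}\le W. \tag{1}$$
Its optimal value is OPT. For algorithms, the data are rational with encoding length $|I|$. In our upper bounds a test of (1) counts as one operation. The test takes polynomial time when $C^2$ is rational.

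### B. Deterministic subproblems

For $\lambda\ge0$, let $c_\lambda(S)=\mu(S)+\lambda v(S)$. The risk-averse knapsack problem (RA-KNAP) of [1] maximizes $a(S)$ subject to $c_\lambda(S)\le W'$. For integer payoffs, the usual dynamic program solves it by computing, for all $P$,
$$f_P(\lambda)=\min\{c_\lambda(S):a(S)=P\}.$$
Let $B(N)$ be the largest number of linear pieces of any $f_P$, over instances with integer payoffs of total at most $N$.

*Geometric interpretation:* A set is a point $(v(S),\mu(S))$. Constraint (1) describes the region of the nonnegative quadrant below a parabola, and an RA-KNAP constraint describes a half-plane. A **cover** is a collection of RA-KNAP problems, each of value at most OPT, whose half-planes together contain the feasible region. With an exact subroutine, the algorithm of [1] stops only after it has solved the problems of a cover.

The following is a form of the tangent argument in [1].

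**Lemma 1:** For every $S$ there is a $\lambda>0$ such that $c_\lambda(S')\le c_\lambda(S)$ implies $L(S')\le L(S)$.

*Proof:* We always have $L(S')\le c_\lambda(S')+C^2/(4\lambda)$. If $v(S)>0$, equality holds for $S$ at $\lambda=C/(2\sqrt{v(S)})$. If $v(S)=0$, take $\lambda$ so large that $c_\lambda(S')\le\mu(S)$ forces $v(S')=0$. ■

### C. Results

**Theorem 1:** We have
$$N^{\Omega(\sqrt{\log\log N})}\le B(N)\le N^{O(\log\log N)}.$$
For every $C>0$ and all large $N$, some instance with real variances and integer payoffs of total at most $N$ requires $N^{\Omega(\sqrt{\log\log N})}$ problems in every cover.

**Theorem 2:** For integer payoffs of total $N$, CC-KNAP can be solved exactly with $N^{O(\log\log N)}$ runs of the knapsack dynamic program and tests of (1). For arbitrary payoffs and $0<\varepsilon\le1/4$, a set satisfying (1) with payoff at least $\mathrm{OPT}/(1+\varepsilon)$ can be found in $|I|^{O(1)}(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ operations.

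Let POLY be the following problem. The input is a multilinear polynomial $\Pi$ in $m$ variables, of degree at most $m^{1/25}$, with integer coefficients of $O(m)$ bits. The question is whether $\Pi(z)\le0$ for some $z\in\{0,1\}^m$. Binary search reduces minimization to this question.

**Theorem 3:** Fix $C>0$ that can be approximated to $k$ bits in time polynomial in $k$. Suppose an algorithm, given $\varepsilon,\eta>0$, finds a set with
$$L(S)\le(1+\eta)W,\qquad a(S)\ge\mathrm{OPT}/(1+\varepsilon)$$
in time
$$|I|^{O(1)}\,(1/\varepsilon)^{o(\sqrt{\log\log(1/\varepsilon)})}\,(1/\eta)^{o(1)}.$$
Then POLY is solvable in time $2^{o(m)}$. In particular, this follows from an FPTAS for CC-KNAP.

The relaxed scheme [4] runs in time polynomial in $|I|$, $1/\varepsilon$ and $1/\eta$. Unless POLY has a subexponential algorithm, its dependence on $1/\eta$ cannot be made subpolynomial while the rest stays polynomial.

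## IV. Solution Approach

We bound $B(N)$ by showing that, at the cost of a factor $N^{O(1)}$, the number of tasks can be replaced by its square root. The algorithms then enumerate pieces. Logarithms are to base two.

We use two standard facts.

- **Sunflower lemma [10].** Among more than $\ell!(q-1)^\ell$ distinct $\ell$-element sets, there are $q$ whose pairwise intersections all coincide. Removing the common intersection leaves $q$ disjoint nonempty *petals*.
- **Sauer's lemma [18].** If a family of subsets of an $n$-element set induces all $2^k$ patterns on no $k$ elements, it has at most $(n+1)^k$ members.

### A. Counting the pieces

In this subsection we allow signed integer payoffs with $\sum_j|a_j|\le N$, and arbitrary affine cost vectors $c(\lambda)$ for $\lambda\in\mathbb R$. Sets are identified with their indicator vectors.

A set $x$ is **exposed** if, at some $\lambda_x$, it is the unique cheapest set with its payoff. Let $T(n)$ be the largest number of exposed sets in an instance with at most $n$ tasks. After a small generic perturbation of the means, different pieces of $f_P$ give different exposed sets. Hence $B(N)\le T(N)$.

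Two operations preserve exposedness. We may complement a task, negating its payoff and cost. We may also restrict to a subset $A$ of tasks: $x\cap A$ is exposed in the restricted instance at the same $\lambda_x$. Consequently, a family of exposed sets that agree outside $A$ has at most $T(|A|)$ members.

**Lemma 2 (Gusfield's argument):** $T(n)\le2(6N)^{\lceil\log n\rceil}$.

*Proof:* Split the tasks in half. Each half of an exposed set is uniquely optimal on an open interval of $\lambda$, and the two intervals intersect. Charge the set to the half whose interval starts later, breaking ties arbitrarily.

All partners charged to a given half are uniquely optimal just to the right of its left endpoint. They therefore have distinct payoffs. Thus $T(n)\le2(2N+1)T(\lceil n/2\rceil)$, and $T(1)\le2$. ■

Now let $N$ be large and $n\le N$. Put $M=\lfloor n^{1/40}\rfloor$, and assume $M\ge\log(2N+1)+2$. Define
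$$k=\left\lceil\frac{\log(2N+1)}{\log M}\right\rceil+1,\qquad\Delta=M^8 .$$
Then $k\le M$, $M^{k-1}\ge2N+1$, and $n^k=N^{O(1)}$.

Call a nonzero integer vector **short** if it has at most $2k$ nonzero entries, all in $[-M,M]$. There are $N^{O(1)}$ short vectors. Since unique optimality is an open condition, we may perturb the costs so that no short vector has cost zero at any $\lambda_x$.

The cost of each short vector changes sign at most once. The exposed sets therefore fall into $N^{O(1)}$ **classes**, within each of which every short vector has the same cost sign at all the $\lambda_x$.

An **improvement** of $x$ is a short vector $r$ such that

- $a\cdot r=0$ and $c(\lambda_x)\cdot r<0$;
- $r_j\le0$ for $j\in x$, and $r_j\ge0$ for $j\notin x$.

An improvement may add or remove the same task several times, so an exposed set can have one. The next lemma shows that it cannot have many disjoint ones.

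**Lemma 3:** For every exposed $x$ there is a set $E_x$ of at most $4M^6$ tasks that meets the support of every improvement of $x$.

*Proof:* It suffices to rule out $2M^5$ improvements $r_i$ with disjoint supports. We can then take for $E_x$ the union of the supports in a maximal disjoint family.

Suppose such improvements exist. Write $r_i=\sum_{h=0}^{M-1}r_{i,h}$, where $r_{i,h}(j)$ is the sign of $r_i(j)$ if $|r_i(j)|>h$, and is zero otherwise. Give each index set $U$ the signature
$$\Big(\sum_{i\in U}a\cdot r_{i,h}\Big)_{0\le h<M}\in[-N,N]^M .$$

Put $\ell=M^2$. There are at most $2^\ell$ signatures, while the number of $\ell$-element index sets is at least
$$(2M\ell)^\ell\ge2^\ell M^\ell\ell!.$$
So some signature is shared by a sunflower with $M$ petals $U_0,\dots,U_{M-1}$. The petals also have a common signature $(q_h)$. Its entries sum to zero, because every $a\cdot r_i$ is zero.

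For $0\le s<M$, define
$$d_s=\sum_{h=0}^{M-1}\ \sum_{i\in U_h}r_{i,(h+s)\bmod M}.$$
Then $x+d_s\in\{0,1\}^n$ and $a\cdot d_s=\sum_hq_h=0$. Moreover, $\sum_sd_s$ is the sum of the $r_i$ over all petals, which has negative cost. Some $x+d_s$ is therefore cheaper than $x$ and has the same payoff, a contradiction. ■

**Lemma 4:** Each class is covered by $N^{O(1)}$ Hamming balls of radius $\Delta$.

*Proof:* Put $H=(n+1)^k$. Fix a set $A$ of tasks, and consider the members $x$ of the class with $E_x\cap A=\emptyset$. We claim that they have at most $H$ distinct traces $x\cap A$.

Take any $k$ tasks of $A$. There are more than $MN+1$ vectors in $\{0,\dots,M\}^k$, so two have the same payoff on these tasks. Their difference $r$ is short and has payoff zero. Choose its sign so that its cost is negative throughout the class.

The pattern $\{j:r_j<0\}$ cannot occur on these $k$ tasks, since $r$ would be an improvement avoiding $E_x$. Sauer's lemma proves the claim.

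Suppose now that $4H$ members have pairwise distances greater than $\Delta$. Put each task in $A$ independently with probability $1/(8M^6)$. Each $E_x$ is avoided with probability at least $1/2$. Two given members have the same trace with probability at most $e^{-M^2/8}$.

The expected number of traces counted by the claim is therefore at least $2H-8H^2e^{-M^2/8}$. This exceeds $H$, since $\log H=O(\log N)=O(M)$, which is a contradiction.

A maximal family with pairwise distances greater than $\Delta$ thus has fewer than $4H$ members. Use them as the centers. ■

**Lemma 5:** A Hamming ball of radius $\Delta$ contains at most $2(n+1)^kT(M^{20})$ members of one class.

*Proof:* Let $\mathcal F$ be this family. Complement tasks so that the center is empty. Every member then has at most $\Delta$ elements.

We first show that at most $k!(2\Delta+1)^k$ different $k$-element subsets of members have a given payoff. Otherwise there is a sunflower of such subsets with $2\Delta+2$ petals $U_i$, all of equal payoff. Choose a member $x_i$ containing the $i$th subset.

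Each $x_i$ meets at most $\Delta$ petals, and $\Delta(2\Delta+2)<\binom{2\Delta+2}{2}$. Hence some $i\ne i'$ satisfy $x_i\cap U_{i'}=x_{i'}\cap U_i=\emptyset$.

Let $r=\mathbf1_{U_{i'}}-\mathbf1_{U_i}$. It has payoff zero, and both $x_i+r$ and $x_{i'}-r$ are sets. So $r$ has positive cost at $\lambda_{x_i}$ and negative cost at $\lambda_{x_{i'}}$. This is impossible for a short vector within a class.

It follows that the number of ordered $k$-tuples of distinct tasks contained in a member is at most
$$(2N+1)(k!)^2(2\Delta+1)^k\le(3M^{11})^k. \tag{2}$$

For a tuple $u$, let $\mathcal F_u$ consist of the members containing it. Call a task *heavy at $u$* if it belongs to at least a fraction $M^{-12}$ of $\mathcal F_u$. When $\mathcal F_u$ is nonempty, at most $\Delta M^{12}=M^{20}$ tasks are heavy, and they include the entries of $u$.

For each $x\in\mathcal F$, start with the empty tuple. Repeatedly append an element of $x$ that is not heavy at the current tuple. Stop when there is no such element or the length reaches $k$.

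A tuple of length $k$ reached in this way has $|\mathcal F_u|\le M^{-12k}|\mathcal F|$. By (2), at most half the members reach length $k$.

Every other member is contained in the heavy set of its final tuple. There are at most $(n+1)^k$ such tuples, and each accounts for at most $T(M^{20})$ members. ■

*Proof of the upper bound in Theorem 1:* Lemmas 4 and 5 give
$$T(n)\le N^{O(1)}\,T(\lfloor\sqrt n\rfloor)$$
whenever $(\log(2N+1)+3)^{40}\le n\le N$. Starting from $n=N$, we apply this $O(\log\log N)$ times. For the remaining polylogarithmic number of tasks, Lemma 2 gives $N^{O(\log\log N)}$. ■

### B. Algorithm for CC-KNAP

The Eisner–Severance method [19] lists one set for each piece of $f_P$, using a constant number of evaluations per piece. It starts with the optimal lines at the two ends of the parameter range. It then evaluates $f_P$ where two known lines cross, and recurses if it finds a lower line.

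For approximation we combine this method with the division into large and small tasks of Ibarra and Kim [20].

**Algorithm 1: Approximation scheme for CC-KNAP**

1. Delete tasks that are infeasible alone. If none remain, return the empty set. Put $\delta=1/\lceil6/\varepsilon\rceil$.
2. For each $U=2^i\max_ja_j$ with $0\le i\le\log n$, perform steps 3–5.
3. Call task $j$ *large* if $a_j\ge\delta U$, and give it rounded payoff $\lfloor a_j/(\delta^2U)\rfloor$.
4. Divide $[0,\infty)$ into $O(n^2)$ intervals on which the orders of the tasks by $c_\lambda(j)$ and by $c_\lambda(j)/a_j$ are fixed.
5. In each interval, keep the $2/\delta$ cheapest large tasks of each rounded payoff, or all of them if there are fewer. List the pieces of every $f_P$ for this rounded instance. Combine each listed set with every prefix of the small tasks in increasing ratio order.
6. Return the best combination satisfying (1).

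*Proof of Theorem 2:* For the exact algorithm, list the pieces of all the $f_P$ and return the best feasible listed set. By Lemma 1, every feasible set can be replaced by a feasible listed set with the same payoff. The upper bound on $B(N)$ gives the number of runs.

For Algorithm 1, consider the guess with $U\le\mathrm{OPT}<2U$. Let $S$ be optimal, and take its parameter $\lambda$ from Lemma 1.

The set $S$ has fewer than $2/\delta$ large tasks. Some listed set therefore has the same rounded payoff as its large part, at no greater cost $c_\lambda$. This replacement loses at most $2\delta U$ in true payoff.

Replace the small part by the longest prefix of no greater cost. By the fractional greedy rule, this loses at most $\delta U$.

The resulting set is feasible by Lemma 1. Its payoff is at least $(1-3\delta)\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon)$. Each rounded instance has total payoff $O(\delta^{-5})$, which gives the stated running time. ■

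## V. Worst-Case Instances

We reduce POLY to CC-KNAP with total payoff $2^{O(m/\sqrt{\log m})}$. Notation introduced in Section IV is not reused with the same meaning.

Call a function of a set *additive* if it is a sum of numbers attached to the tasks in the set. On a fixed payoff level, the chance constraint will compare an additive function $F$ with the square of another, $V$. Tasks will store copies of parts of an assignment $z$. We arrange that $F-V^2=\Pi(z)$ when the copies agree, and that $F>V^2$ otherwise. The payoff carries only $o(m)$ bits of checks.

Let $m$ be large. Put $t=64J^2$ and $K=16^t$, where $J$ is the largest integer for which $K^4\le m$. Put
$$b=\left\lceil\frac{2m}{JK^2}\right\rceil,\qquad Q=2^b,\qquad d=\lfloor m^{1/25}\rfloor .$$
Then
$$J=\Theta(\sqrt{\log m}),\quad K=m^{1/4-o(1)},\quad d\le K^{1/5},\quad Q\ge K^K,\quad K^2b=\Theta(m/J).$$

A **label** is a word of length $t$ over 16 letters. We identify labels with $0,\dots,K-1$, and measure distances between them in the Hamming metric on words.

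### A. Decomposing transposition

Consider matrices whose rows and columns are indexed by labels. For one letter, take the orthogonal basis consisting of the matrix units $E_{\alpha\alpha}$ and the matrices $E_{\alpha\beta}\pm E_{\beta\alpha}$ for $\alpha<\beta$. Its $t$-fold tensor products form an orthogonal basis $\mathcal E$ of size $K^2$.

For $e\in\mathcal E$, let $\kappa(e)$ count the antisymmetric factors. Then $e^{\mathsf T}=(-1)^{\kappa(e)}e$, and $\|e\|^2$ divides $2^t$.

For uniformly random $e$, the variable $\kappa(e)$ is binomial with mean $30J^2$ and standard deviation at most $4J$. Let $s(e)$ be the least integer $s\ge1$ with $|\kappa(e)-30J^2|\le8Js$. Then
$$s(e)\le5J,\qquad\sum_{e\in\mathcal E}s(e)\le\tfrac32K^2. \tag{3}$$

**Lemma 6:** Transposition is a sum of linear maps $\Theta_1,\dots,\Theta_{5J}$ with the following properties.

1. Each $e\in\mathcal E$ is an eigenvector of $\Theta_s$. Its eigenvalue is an integer of magnitude $K^{O(1)}$, and is zero if $s>s(e)$.
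2. Row $p$ of $\Theta_sY$ depends only on rows of $Y$ within distance $16Js$ of $p$.

*Proof:* Let $\tau_h$ exchange the $h$th letters of the row and column labels, and put $H=\sum_h(I-\tau_h)/2$. Then $He=\kappa(e)e$. One application of $H$ changes a row label in at most one letter.

Let $P_s$ be the polynomial of degree at most $16Js$ that equals $(-1)^k$ at the integers $k$ with $|k-30J^2|\le8Js$. Put $P_0=0$. Newton's forward-difference formula shows that $P_s$ takes integer values of magnitude $2^{O(t)}$ on $0,\dots,t$.

Take $\Theta_s=P_s(H)-P_{s-1}(H)$. Both properties follow, and the sum of these maps is $P_{5J}(H)$, which is transposition. ■

### B. Tasks and payoffs

A **position** is a pair $\sigma=(j,i)$ consisting of a level $j\in\{1,\dots,J\}$ and a label $i$. Number the positions $1,\dots,JK$ lexicographically.

Tasks are divided into groups, and each group has a set of labels called its **core**.

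- Each $e\in\mathcal E$ has a *main group*. Its core consists of the labels of the nonzero rows of $e$, and has at most $2^t$ elements.
- Each set of $d$ labels is the core of an *auxiliary group*.

The main group of the diagonal unit $E_{pp}$ has core $\{p\}$. We call it the **anchor** of $p$. The total number of groups is $g\le Q$.

A group, and each of its tasks, **holds** $(j,i)$ if $i$ is within distance $16J(J-j)$ of its core. Let $N_\sigma\ge1$ be the number of groups holding $\sigma$.

All these radii are at most $t/4$, and a ball of that radius has at most $2^t16^{t/4}=4^t$ labels. Every core has at most $K^{1/4}$ elements. A group therefore holds at most $JK^{3/4}\le K$ positions.

A group contains one task $y$ for each choice of the following data.

- For each held $\sigma$, a polynomial $u^y_\sigma$ of degree less than $K/2$, with coefficients in $\{0,\dots,Q-1\}$.
- For each held $\sigma$, a function $w^y_\sigma$ from labels to $\{0,\dots,Q^2\}$.
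- In the main group of $e$, integers $\chi_{e,h},\chi'_{e,h}\in[-Q^4,Q^4]$ for $0\le h<2s(e)$.

There are $2^{O(K^2b)}=2^{O(m/J)}$ tasks in total. Note that $0\le u^y_\sigma(p)\le Q^2$ for every label $p$.

For a set $S$ of tasks, define matrices
$$X_j[i,p]=\sum_yu^y_{j,i}(p),\qquad X'_j[i,p]=\sum_yw^y_{j,i}(p).$$
Here and below, such sums range over the tasks of $S$ holding the indicated position.

Call $S$ **admissible** if:

1. $|S|=g$, and $S$ contains exactly one task from each main group;
2. exactly $N_\sigma$ tasks of $S$ hold each position $\sigma$;
3. for all $e$ and $0\le h<2s(e)$, the numbers in the chosen task of $e$ satisfy
$$\Big\langle e,\sum_jj^hX_j\Big\rangle=\chi_{e,h},\qquad\Big\langle e,\sum_jj^hX'_j\Big\rangle=\chi'_{e,h}. \tag{4}$$

Each task contributes at most $Q^3$ in absolute value to a left side of (4). For $|S|=g$, these sides thus lie in the range allowed for $\chi$ and $\chi'$.

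**Lemma 7:** There are positive integer payoffs of total $2^{O(m/J)}$, and a target $P=2^{\Theta(m/J)}$, such that $a(S)=P$ exactly when $S$ is admissible.

*Proof:* By (3), admissibility is a system of $\Theta(K^2)$ linear equations in the indicator vector of $S$. Its coefficients have magnitude at most $2Q^4$. Add $2Q^4$ times the equation $|S|=g$ to every other equation. All coefficients now lie in $[0,4Q^4]$.

Use the coefficients of a task as the digits of its payoff in base $4gQ^4+1$, with the cardinality equation in the leading digit. Form $P$ from the right sides in the same way.

If $a(S)=P$, the leading digit forces $|S|\le g$. There are then no carries, so every equation holds. The converse is immediate. ■

A position $\sigma=(\ell,i)$ is **consistent** in $S$ if:

- **(a)** all tasks of $S$ holding $\sigma$ store the same polynomial $u_\sigma$;
- **(b)** for every $p$, all tasks of $S$ holding $(\ell,p)$ have $w^y_{\ell,p}(i)=u_\sigma(p)$.

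If every position of a level is consistent, all copies of the data at that level agree.

### C. Reading a column

The entry $X_j[i,p]$ is stored by tasks holding label $i$. The next lemma expresses it through tasks holding label $p$.

**Lemma 8:** Fix a position $(\ell,p)$, a level $j$, a label $i$, and $Y\in\{X,X'\}$. There are rational numbers $\omega(y)$, zero unless $y$ holds $(\ell,p)$, such that
$$\sum_{y\in S}\omega(y)=Y_j[i,p]$$
for every admissible $S$ in which all positions at levels below $\ell$ are consistent. These numbers have magnitude $Q^{O(1)}$ and denominators dividing $2^tJ!$.

*Proof:* By Lemma 6, $Y_j[i,p]=\sum_s(\Theta_sY_j)[p,i]$. Fix $s$, and define the following product over levels:
$$\psi(x)=\prod_{j'\ne j,\ |j'-\ell|<s}\frac{x-j'}{j-j'}.$$
Its degree is less than $2s$. With $Z=\sum_{j'}\psi(j')Y_{j'}$, we have
$$Y_j=Z-\sum_{j'\ne j,\ |j'-\ell|\ge s}\psi(j')Y_{j'}.$$
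Apply $\Theta_s$ and take entry $[p,i]$. There are three kinds of terms.

*The term $Z$.* Expand $Z$ in the basis $\mathcal E$. Only those $e$ with $s(e)\ge s$ and $e[p,i]\ne0$ contribute. For such an $e$, equations (4) express $\langle e,Z\rangle$ through the check numbers in the chosen task of $e$. That task holds $(\ell,p)$, because its core contains $p$.

*A level $j'\ge\ell+s$.* The term is a linear combination of data stored at positions $(j',i')$, with $i'$ within distance $16Js$ of $p$. The core of a task holding such a position is within distance
$$16J(J-j')+16Js\le16J(J-\ell)$$
of $p$. So that task also holds $(\ell,p)$.

*A level $j'\le\ell-s$.* The anchor of $p$ holds every position involved, since $s\le J-j'$. All copies at level $j'$ agree. Row $i'$ of $Y_{j'}$ is therefore $N_{j',i'}$ times the anchor's contribution to that row.

In each case the term is additive over holders of $(\ell,p)$. Sum these expressions to obtain $\omega$. There are $K^{O(1)}$ terms with coefficients of magnitude $Q^{O(1)}$. The denominators come from $\|e\|^2$, which divides $2^t$, and from $\psi$, whose denominator divides $J!$. ■

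If each holder $y$ of $(\ell,p)$ stores a quantity $q^y$, write
$$\{q\cdot Y_j[i,p]\}=\sum_{y\in S}q^y\omega(y).$$
This function is always additive. Under the hypotheses of Lemma 8, it equals the indicated product whenever the copies of $q$ agree.

### D. Computing a square

The polynomials $u_\sigma$ at all positions together contain $JK^2b/2\ge m$ bits. Designate $m$ of these bits as the variables $z$.

Every choice of these polynomials gives an admissible set in which all positions are consistent. To obtain it, take the matching task from each group, with check numbers given by (4).

Conversely, an admissible set with all positions consistent contains at most one task from each auxiliary group, since such a task is determined by its copies. As $|S|=g$, it contains exactly one. Call these sets **regular**.

**Lemma 9:** There are additive functions $F$ and $V$, with integer coefficients of magnitude $2^{O(m)}$, such that:

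- $F-V^2=\Pi(z)$ on regular sets;
- $F-V^2\ge1$ on all other admissible sets;
- $V$ has nonnegative coefficients and is injective on regular sets.

*Proof:* We construct three additive functions, and evaluate them on an admissible set. Let $\sigma=(\ell,i)$.

First, put
$$R_\sigma=\sum_yu^y_\sigma(Q),\qquad A_\sigma=N_\sigma\sum_yu^y_\sigma(Q)^2 .$$
Then $A_\sigma-R_\sigma^2$ is the sum of the squared differences between the $N_\sigma$ values $u^y_\sigma(Q)$. Evaluation at $Q$ determines the polynomial. So this quantity is zero if (a) holds, and at least one otherwise.

Second, let $u^*_\sigma$ be the copy held by the anchor of $i$. Using Lemma 8 at position $(\ell,i)$, put
$$B_\sigma=\sum_p\Big(\sum_yw^y_{\ell,p}(i)^2-2\{u_\sigma(p)\cdot X'_\ell[p,i]\}+N_{\ell,p}\,u^*_\sigma(p)^2\Big).$$
If all earlier positions are consistent and (a) holds at $\sigma$, then
$$B_\sigma=\sum_p\sum_y\big(w^y_{\ell,p}(i)-u_\sigma(p)\big)^2.$$
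This is zero if (b) holds, and at least one otherwise.

Third, every polynomial $q$ of degree less than $K$ satisfies $q(Q)=\sum_p\phi_pq(p)$. Since the nodes are consecutive integers, the Lagrange coefficients $\phi_p$ are integers, and they have magnitude at most $Q^K$. For a later position $\tau=(j,i')$, use Lemma 8 at the positions $(\ell,p)$ to define
$$D_{\sigma\tau}=N_\sigma\sum_p\phi_p\,\{w_{\ell,p}(i)\cdot X_j[i',p]\}.$$
If all positions up to and including $\sigma$ are consistent, then
$$D_{\sigma\tau}=N_\sigma\sum_y\sum_p\phi_pu_\sigma(p)u^y_\tau(p)=R_\sigma R_\tau .$$
This identity does not require consistency at $\tau$.

Choose $\Gamma=Q^{O(K)}$ bounding $R_\sigma$, $|A_\sigma-R_\sigma^2|$, $|B_\sigma|$ and $|D_{\sigma\tau}-R_\sigma R_\tau|$ on all admissible sets. Choose a multiple $G$ of $2^tJ!$ with $20\Gamma\le G\le Q^{O(K)}$. Let $\|\Pi\|$ be the sum of the absolute values of the coefficients of $\Pi$, and put
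$$\gamma_\sigma=(g\|\Pi\|+1)\,G^{2(JK+1-\sigma)}.$$
Define
$$V=\sum_\sigma\gamma_\sigma R_\sigma,\qquad F_0=\sum_\sigma\gamma_\sigma^2\Big(A_\sigma+\frac{B_\sigma}G\Big)+2\sum_{\sigma<\tau}\gamma_\sigma\gamma_\tau D_{\sigma\tau}.$$
Their coefficients are integers of $O(m+JK\log G)=O(m)$ bits. Since $0\le R_\sigma<G$, the value of $V$ determines every $R_\sigma$, and hence determines a regular set.

We have $F_0-V^2=\sum_\sigma\gamma_\sigma^2Z_\sigma$, where
$$Z_\sigma=(A_\sigma-R_\sigma^2)+\frac{B_\sigma}G+2\sum_{\tau>\sigma}G^{-2(\tau-\sigma)}(D_{\sigma\tau}-R_\sigma R_\tau).$$
The last term has magnitude at most $1/(5G)$, and $|Z_\sigma|\le2\Gamma$. On a regular set, every $Z_\sigma$ vanishes.

On any other admissible set, let $\sigma$ be the first inconsistent position. All earlier terms vanish.

- If (a) fails, then $Z_\sigma\ge1-1/20-1/(5G)$.
- If (a) holds and (b) fails, then $Z_\sigma\ge1/G-1/(5G)$.

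In both cases $Z_\sigma\ge4/(5G)$. The later terms have total magnitude at most $4\Gamma G^{-4}\gamma_\sigma^2\le\gamma_\sigma^2/(5G)$. Therefore
$$F_0-V^2\ge\frac{3\gamma_\sigma^2}{5G}\ge g\|\Pi\|+1 .$$

Finally, assign each monomial of $\Pi$ to one auxiliary group whose core contains the labels of its variables. That group holds these labels at every level. Attach to each auxiliary task the value of its assigned monomials on its own copies, and add this additive function to $F_0$ to obtain $F$.

The added function equals $\Pi(z)$ on regular sets. Its magnitude is at most $g\|\Pi\|$ on every admissible set. ■

### E. The knapsack instance

First take $C=1$. Let $F_y$ and $V_y$ be the coefficients from Lemma 9, and put $\Lambda=1+\max_y\max(|F_y|,V_y)$. With the payoffs from Lemma 7, set
$$\mu_y=(2g\Lambda+1)a_y+\Lambda-V_y,\qquad v_y=F_y+2g\Lambda V_y+g\Lambda^2,$$
$$W=(2g\Lambda+1)P+2g\Lambda .$$
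These are positive integers of $O(m)$ bits. All the formulas above are explicit, and the instance can be built in time $2^{O(m/J)}$.

If $a(S)>P$, then $\mu(S)\ge W+1$. If $a(S)=P$, put $\xi=g\Lambda+V(S)$. Then $1\le\xi\le W$ and
$$\mu(S)=W-\xi,\qquad v(S)=\xi^2+F(S)-V(S)^2. \tag{5}$$

*Proof of the lower bounds in Theorem 1:* Take $\Pi\equiv1$. The regular sets give at least $2^m$ distinct points $(\xi^2+1,W-\xi)$.

Let $\xi_0$ belong to one of them. By (5), the cost of an admissible set at $\lambda=1/(2\xi_0)$ is a constant plus
$$\frac{(\xi-\xi_0)^2+F-V^2}{2\xi_0}.$$
Since $F-V^2\ge1$, the point of $\xi_0$ is the unique minimizing point. Hence $f_P$ has at least $2^m$ pieces.

By (5), we also have $\mathrm{OPT}<P$. So no half-plane of a cover contains a regular set. The cover must nevertheless contain the corresponding boundary points $(\xi^2,W-\xi)$.

Suppose one half-plane $\mu+\lambda v\le W'$ contains three of them, with $\xi_1<\xi_2<\xi_3$. The polynomial $q(\xi)=W-\xi+\lambda\xi^2-W'$ is nonpositive at $\xi_1$ and $\xi_3$. Thus
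$$q(\xi_2)\le-\lambda(\xi_2-\xi_1)(\xi_3-\xi_2)\le-\lambda .$$
The half-plane then contains the regular set at $\xi_2$, a contradiction. Every cover therefore has at least $2^{m-1}$ members. Dividing the variances by $C^2$ gives the same conclusion for any $C$.

The total payoff is $2^{O(m/\sqrt{\log m})}$. For a given large $N$, we can thus take $m=\Omega(\log N\sqrt{\log\log N})$. ■

*Proof of Theorem 3:* Consider first $C=1$. If $\Pi(z)\le0$ for some $z$, then (5) gives a feasible set of payoff $P$. Otherwise every set of payoff at least $P$ has
$$L(S)\ge W+\frac1{3W},$$
because $\sqrt{\xi^2+1}-\xi\ge1/(3\xi)$.

Choose $\eta=2^{-\Theta(m)}$ with $\eta\le1/(8W^2)$. For general $C$, compute a rational $C'\in[C,(1+\eta)C]$ of $O(m)$ bits, and multiply the means and the capacity by $C'$. The new value of $L(S)$ lies between $C$ and $C'$ times the old one.

The first case still has a feasible set of payoff $P$. In the second case, every set of payoff at least $P$ exceeds even the relaxed capacity, since $(1+\eta)^2<1+1/(3W^2)$.

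Run the assumed algorithm with $\varepsilon=1/P$. Payoffs are integers and $P/(1+\varepsilon)>P-1$. Its output therefore has payoff at least $P$ exactly in the first case.

Here $|I|=2^{O(m/J)}$ and $1/\varepsilon=2^{\Theta(m/J)}$, so $\sqrt{\log\log(1/\varepsilon)}=\Theta(J)$. The total time is $2^{o(m)}$. ■

**Corollary 1:** Under the assumption of Theorem 3, satisfiability of polynomial-size circuits with $m$ inputs, fixed depth, and unbounded fan-in AND, OR and fixed-modulus gates (with negations) is decidable in time $2^{o(m)}$. This includes polynomial-size CNF formulas of unbounded clause length, and systems of quadratic equations over $\mathbb F_2$.

*Proof:* Such a circuit can be converted in quasipolynomial time into a symmetric function of quasipolynomially many conjunctions, each of polylogarithmic length [21], [22]. The number of true conjunctions is a polynomial $q(z)$ of polylogarithmic degree. For each accepting value $h$, apply Theorem 3 to the multilinear form of $(q(z)-h)^2$. ■

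## VI. Conclusion

For independent Gaussian consumption and integer payoffs of total $N$, the variance-mean frontier at a given payoff has at most $N^{O(\log\log N)}$ vertices, and can have $N^{\Omega(\sqrt{\log\log N})}$. The lower bound shows that the covering method of [1] is not polynomial, even when the payoffs are small enough for each knapsack call to be easy.

The upper bound gives an exactly feasible scheme that is almost fully polynomial. Used as the single-robot subroutine in [1], it yields a $(2+\varepsilon)$-approximation for the team with the same dependence on $\varepsilon$. A fully polynomial scheme for one robot would give a subexponential algorithm for POLY. The exact exponent, between $\sqrt{\log\log N}$ and $\log\log N$, remains open.

## References

[1] F. Yang and N. Chakraborty, "Algorithm for multi-robot chance-constrained generalized assignment problem with stochastic resource consumption," *IROS*, 2020.

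[2] F. Yang and N. Chakraborty, "Algorithm for optimal chance constrained knapsack problem with applications to multi-robot teaming," *ICRA*, 2018.

[3] V. Goyal and R. Ravi, "A PTAS for the chance-constrained knapsack problem with random item sizes," *Operations Research Letters*, vol. 38, 2010.

[4] G. Shabtai, D. Raz, and Y. Shavitt, "A relaxed FPTAS for chance-constrained knapsack," *ISAAC*, 2018.

[5] A. De, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack," *SODA*, 2018.

[6] J. Kim and K. Lee, "Non-convex relaxation and 1/2-approximation algorithm for the chance-constrained binary knapsack problem," arXiv:2403.06686.

[7] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, UC Berkeley, 1980.

[8] P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

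[9] E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," *ESA*, 2006.

[10] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.

[11] R. M. Dudley, "Central limit theorems for empirical measures," *Annals of Probability*, vol. 6, 1978.

[12] A. L. Toom, "The complexity of a scheme of functional elements realizing the multiplication of integers," *Soviet Mathematics Doklady*, 1963.

[13] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," *STOC*, 2017.

[14] J. Alman, "Kronecker products, low-depth circuits, and matrix rigidity," arXiv:2102.11992.

[15] K. Mittal and R. Raz, "Block rigidity: Strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines," arXiv:2011.09093.

[16] D. Frijio, "A disproof of the τ-conjecture for Newton polygons," arXiv:2612.49731.

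[17] Claude (Anthropic), "A $2^{o(n)}$ time algorithm for 3-SAT," preprint, Hexagon 2610.00577v1, 2026, as cited in [16].

[18] N. Sauer, "On the density of families of sets," *J. Combinatorial Theory A*, vol. 13, 1972.

[19] M. Eisner and D. Severance, "Mathematical techniques for efficient record segmentation in large shared databases," *J. ACM*, vol. 23, 1976.

[20] O. Ibarra and C. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.

[21] R. Beigel and J. Tarui, "On ACC," *Computational Complexity*, vol. 4, 1994.

[22] R. Williams, "Nonuniform ACC circuit lower bounds," *J. ACM*, vol. 61, 2014.
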